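# Leveraged $k$-NN with an Optimal Number of Boosting Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting turns the $k$-nearest neighbors ($k$-NN) rule into a weighted vote among selected prototypes, adding at most one prototype per round. For $m$ training examples and prototypes with advantage $\gamma$ and coverage $\eta$, the analysis of MLNN by Piro, Nock, Nielsen and Barlaud guarantees zero empirical risk after $O(\log m/(\eta\gamma^2))$ rounds. The average coverage of a prototype is only $k/m$, so for fixed $k$ this guarantee may exceed the size of the training set.

We give an algorithm that uses the same oracle, the same assumption and the same kind of rule, and needs $O(\log(2+\eta\gamma^2m)/(\eta\gamma^2))$ rounds. With $C$ classes, $\eta\gamma^2$ may be multiplied by $\min\{C,1/\gamma\}$ in this bound. For $\eta$ of order $k/m$, the fraction of examples selected is thus bounded independently of $m$. We prove a matching lower bound for two-class Euclidean $k$-NN, valid for every leveraged rule. The result also reduces the number of weak learner calls in ordinary boosting from $O(\gamma^{-2}\log m)$ to $O(\gamma^{-2}\log(2+\gamma^2m))$.

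## 1 Introduction

This paper studies how many rounds boosting needs to fit a nearest neighbor classifier to its training set. Each round asks an oracle for one prototype, so the number of rounds bounds both the number of queries and the size of the final rule.

Piro et al. [1] introduced the multiclass algorithm MLNN. Their main theorem states that, if the oracle returns a prototype with advantage $\gamma$ and coverage $\eta$ in $\tau$ rounds, the empirical risk is at most

$$\exp\Big(-\frac{C}{C-1}\,\eta\gamma^2\tau\Big). \tag{1}$$

Their proof is sketched for the uniform $k$-NN kernel. Related work covers other surrogate risks [2,3]. To exclude all errors, (1) must fall below $1/m$, which takes of order $\log m/(\eta\gamma^2)$ rounds.

The same factor $\log m$ appears for AdaBoost [4], boost-by-majority [5] and totally corrective boosting [6]. It is known to be necessary at full coverage when $m$ is a large enough power of $1/\gamma$ [5,7]. Nearest neighbors lie in a different regime, since $1/(\eta\gamma^2)$ is then proportional to $m$. Methods that need fewer calls, such as [8,9], rely on additional structural assumptions. The closest result is due to Grønlund, Larsen and Mathiasen [10]. At full coverage they obtain a vote among $O(\gamma^{-2}\log(2+\gamma^2m))$ hypotheses, but they do so by sparsifying the output of a boosting run with $O(\gamma^{-2}\log m)$ calls. To our knowledge, the smaller bound was not known for the calls themselves, even at full coverage.

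We obtain it for every coverage by changing the weights shown to the oracle. Our algorithm, Trace-norm Leveraged $k$-NN (TLNN), takes them to be the minimizer of a convex potential. Several ingredients have predecessors. The level-dependent cuts and the combination of a logarithmic barrier with a spectral term are inspired by Vaidya's volumetric method [11] and its use in online learning [12]. The trace norm of a matrix with reweighted columns is the trace Lasso of [13]. A similar reduced logarithm was obtained for online regression on $\ell^1$-balls in [14], by Maurey's counting argument, and our entropy is a continuous version of that count.

Sec. 2 describes TLNN and states its guarantees. Sec. 3 applies them to prototype selection and to ordinary boosting, and Sec. 4 discusses their limits. Full proofs are in the appendix.

## 2 Method

### 2.1 Problem statement and notations

The training set $\mathcal S$ contains $m$ examples $\boldsymbol x_i$ with classes $c_i\in\{1,\dots,C\}$, where $C\ge2$. As in [1], the class vector $\boldsymbol y_i$ has entry $1$ at $c_i$ and $-1/(C-1)$ elsewhere. The similarities $K_{ij}=K(\boldsymbol x_i,\boldsymbol x_j)\in[0,1]$ are arbitrary. For the *$k$-NN kernel*, $K_{ij}$ indicates whether $\boldsymbol x_j$ is one of the $k$ points of $\mathcal S$ nearest to $\boldsymbol x_i$, the point itself included.

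Logarithms are natural, and $x_+=\max\{x,0\}$. We write $\|M\|_*=\operatorname{tr}(MM^\top)^{1/2}$ for the trace norm, and $[M_1,M_2]$ for matrices placed side by side.

### 2.2 Leveraged rules and the weak index assumption

A *leveraged rule* has scores $h_c(\boldsymbol x)=\sum_j\alpha_jK(\boldsymbol x,\boldsymbol x_j)y_{jc}$ with $\alpha_j\in\mathbb R$. Its *prototypes* are the examples with $\alpha_j\ne0$. Its edge on example $i$ is

$$\rho(\boldsymbol h,i)=\frac1C\sum_cy_{ic}h_c(\boldsymbol x_i)=\frac1{C-1}\sum_j\alpha_ja_{ij},\qquad 
a_{ij}=\begin{cases}K_{ij}&\text{if }c_i=c_j,\\-K_{ij}/(C-1)&\text{otherwise.}\end{cases}$$

Let $a_j\in[-1,1]^m$ denote column $j$ of this matrix. The empirical risk $\varepsilon^{0/1}(\boldsymbol h,\mathcal S)$ is the fraction of examples with $\rho(\boldsymbol h,i)\le0$. This is the risk of [1], except that zero edges also count as errors. For $C>2$, here as in [1], it measures whether the true class has a positive score, which need not be the largest score.

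Given nonzero weights $w\in\mathbb R_+^m$, an oracle $\mathrm{WIC}(w)$ returns an index $j$. Put

$$w_j^+=\sum_{i:\,c_i=c_j}w_iK_{ij},\qquad w_j^-=\sum_{i:\,c_i\ne c_j}w_iK_{ij},\qquad p_j=\frac{w_j^+}{w_j^++w_j^-}.$$

The *weak index assumption* holds at a round if the returned index satisfies

$$|p_j-1/C|\ge\gamma,\qquad w_j^++w_j^-\ge\eta\|w\|_1. \tag{WIA}$$

For the $k$-NN kernel this is exactly the assumption of [1]. For other kernels we count each weight in proportion to the similarity. Throughout, $0<\eta\le1$ and $0<\gamma\le1-1/C$.

### 2.3 A convex potential on the weights

Fix a total weight $\beta>0$. The state of the algorithm is a matrix $B$ with $m$ columns, whose rows are multiples of the vectors $a_j$ selected so far. The admissible weights are those on which no row has positive correlation:

$$\Omega_B=\{w\in\mathbb R_+^m:\ \|w\|_1=\beta,\ Bw\le0\}.$$

We measure their spread by the Bose–Einstein entropy

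$$H(w)=\sum_i\big((1+w_i)\log(1+w_i)-w_i\log w_i\big).$$

Its range is at most $\beta\log(1+m/\beta)+\beta$, against $\beta\log m$ for the Shannon entropy that underlies exponential weights. The price is weak curvature in the coordinates with $w_i>1$. We compensate with a trace norm term. Define

$$z(w)=\mathbf 1-Bw,\qquad \Gamma(w)=B\operatorname{diag}(w)B^\top,$$

$$M(w)=\big[\,B\operatorname{diag}(w),\ \operatorname{diag}z(w),\ \Gamma(w)^{1/2}\,\big],$$

$$U(w)=\|M(w)\|_*-\sum_sz_s(w)-\operatorname{tr}\Gamma(w)^{1/2}.$$

With $\lambda=2^{14}$, the potential is

$$\Phi_B(w)=-H(w)-\sum_s\log z_s(w)+\lambda U(w)-\lambda^2\operatorname{tr}\Gamma(w). \tag{2}$$

When $B$ has no rows, $\Phi_B=-H$. On $\Omega_B$ we have $z_s\ge1$, so $\Phi_B$ is continuous there. It is also convex (Lemma 1).

### 2.4 TLNN: Trace-norm Leveraged $k$-NN rule

**Algorithm 1:** TLNN$(\mathcal S,\beta,T)$

Start with a matrix $B$ with no rows. Repeat the following for $T$ rounds, stopping early if $\Omega_B=\emptyset$.

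- **[I.0]** Let $w$ minimize $\Phi_B$ on $\Omega_B$, and let $j\leftarrow\mathrm{WIC}(w)$. Choose $a=\pm a_j$ with $\langle a,w\rangle\ge0$. *Accept* the round if
$$\langle a,w\rangle^2\ge2^{36}\Big(1+\sum_iw_ia_i^2\Big), \tag{3}$$
where $a_i$ denotes the $i$-th entry of $a$. Otherwise go to the next round.
- **[I.1]** Let $L=\{u\in\Omega_B:\Phi_B(u)\le\Phi_B(w)+1/8\}$ and
$$\zeta=\max\Big\{\langle a,w\rangle,\ \max_{u\in L}\langle a,w-u\rangle\Big\}.$$
- **[I.2]** Append the row $b=a/(32\zeta)$ to $B$.

**Output:** the leveraged rule with edge vector $B^\top\xi$, where $\xi\ge0$ minimizes $\sum_i(1-(B^\top\xi)_i)_+$.

The output is a combination of the accepted columns, so it has at most one prototype per accepted round. Steps I.0 and I.1 are convex programs, and the last step is a linear program.

Each accepted round raises the minimum of the potential, for one of two reasons. If the level set $L$ is narrow in direction $a$, the new constraint removes all of it. If $L$ is wide, the new row of $M$ is far from the span of the earlier rows, and the trace norm grows.

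### 2.5 Properties of TLNN

Our main result is stated in terms of

$$\kappa=\frac{C}{C-1}\,\eta\gamma^2\cdot\frac{C}{1+C\gamma}.$$

The last factor is at least $1$ and has order $\min\{C,1/\gamma\}$. In particular, $\kappa$ is at least the rate in (1).

**Theorem 1** *Run TLNN with $\beta=2^{37}/\kappa$, any kernel and any oracle. If (WIA) holds in $\tau$ rounds, the output satisfies*

$$\varepsilon^{0/1}(\boldsymbol h,\mathcal S)\le\Big(4\Big(1+\frac\beta m\Big)\exp\Big(-\frac{\tau}{16\beta}\Big)-\frac\beta m\Big)_+. \tag{4}$$

*In particular, TLNN stops with zero empirical risk after at most*

$$O\Big(\frac{\log(2+\kappa m)}{\kappa}\Big)$$

*such rounds, and its number of prototypes obeys the same bound. The implied constant is absolute.*

The gain in $C$ comes from an elementary second moment calculation. The main difference from (1) is the subtracted term. The exponential has only to bring the number of errors down to order $1/\kappa$, rather than below one.

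The theorem follows from a statement that does not involve nearest neighbors.

**Proposition 1** *Let $\beta>0$, and let step I.0 supply arbitrary vectors $a\in[-1,1]^m$ with $\langle a,w\rangle\ge0$. After $\tau$ accepted rounds,*

$$\min_{\xi\ge0}\sum_i\big(1-(B^\top\xi)_i\big)_+\le\big(4(m+\beta)e^{-\tau/(16\beta)}-\beta\big)_+.$$

*After at most $\lceil16\beta\log(4+4m/\beta)\rceil$ accepted rounds, $\Omega_B$ is empty and this minimum is zero.*

If (WIA) holds in every round, $\eta$ and $\gamma$ need not be known. Start with $\beta=1$, and restart with $2\beta$ after each rejection. No rejection occurs once $\beta\ge2^{37}/\kappa$, and the bounds of Proposition 1 for the successive runs sum to $O(\log(2+\kappa m)/\kappa)$.

The second theorem shows that Theorem 1 is optimal for $C=2$, where $2\eta\gamma^2\le\kappa\le4\eta\gamma^2$.

**Theorem 2** *There is an absolute constant $n_0$ with the following property. Let $0<\gamma\le1/32$, and let $N\ge1$ and $n\ge n_0/\gamma^2$ be integers. Put $m=3nN$, $k=2n$ and $\eta=1/(2N)$. There is a two-class set of $m$ examples in Euclidean space such that, for the $k$-NN kernel:*

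1. *for every nonzero $w\in\mathbb R_+^m$, some index satisfies (WIA);*
2. *every leveraged rule with zero empirical risk has at least $\dfrac{\log(\eta\gamma^2m)}{2048\,\eta\gamma^2}$ prototypes.*

This bound allows coefficients of either sign. It therefore applies to the number of rounds of any algorithm that adds one prototype per round.

## 3 Applications

### 3.1 Prototype selection

For the $k$-NN kernel, $\sum_j(w_j^++w_j^-)=k\|w\|_1$, so the average coverage is $k/m$. At this coverage, (1) certifies zero risk after about $m\log m/(k\gamma^2)$ rounds. For fixed $k$ and $\gamma$, this eventually exceeds $m$. Our bound remains a fixed multiple of $m$, and the multiple tends to zero as $k\gamma^2$ grows. A margin for the uniform vote is enough to place us in this regime.

**Corollary 1** *Suppose that every example shares its class with at least $(1/C+\gamma)k$ of its $k$ neighbors. With a suitable $\beta$ and an oracle that scans the columns, TLNN reaches zero empirical risk with nonnegative coefficients in*

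$$O\Big(m\,\frac{\log(2+k\gamma^2)}{k\gamma^2}\Big)$$

*rounds, whatever the dimension of the features.*

### 3.2 Ordinary boosting

**Corollary 2** *Consider $m$ examples with labels $\pm1$. Suppose that, for every distribution on them, a weak learner returns a $[-1,1]$-valued hypothesis whose correlation with the labels is at least a known $\theta\in(0,1]$. For $0<\nu\le\theta$, a convex combination of returned hypotheses with all margins greater than $\theta-\nu$ can be found with $O(\nu^{-2}\log(2+\nu^2m))$ calls.*

Thus the number of hypotheses that [10] retains after sparsification is already enough as a number of calls.

## 4 Conclusion

Under the weak index assumption, $O(\log(2+\kappa m)/\kappa)$ rounds suffice to fit a leveraged $k$-NN rule. For two classes this order is optimal in the range of Theorem 2. The gain over (1) is an unbounded factor whenever $\kappa m=m^{o(1)}$, which includes coverage of order $k/m$ with fixed $k$.

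The result concerns rounds and prototypes. A round of TLNN costs much more than a round of MLNN, our constants are large and unoptimized, and we report no experiments. We do not claim that the exponential weights of MLNN attain the new bound. Whether a comparably cheap update does so remains open, as does the optimal dependence on $C$.

## References

1. Piro, P., Nock, R., Nielsen, F., Barlaud, M.: Multi-class leveraged $k$-NN for image classification. In: ACCV (2010)
2. Nock, R., Piro, P., Nielsen, F., Bel Haj Ali, W., Barlaud, M.: Boosting $k$-NN for categorization of natural scenes. Int. J. of Computer Vision (2012)
3. Nock, R., Bel Haj Ali, W., D'Ambrosio, R., Nielsen, F., Barlaud, M.: Gentle nearest neighbors boosting over proper scoring rules. IEEE Trans. PAMI (2015)
4. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comp. Syst. Sci. **55** (1997)
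5. Freund, Y.: Boosting a weak learning algorithm by majority. Information and Computation **121** (1995)
6. Warmuth, M.K., Liao, J., Rätsch, G.: Totally corrective boosting algorithms that maximize the margin. In: ICML (2006)
7. Klein, P., Young, N.E.: On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Computing **44** (2015)
8. Alon, N., Gonen, A., Hazan, E., Moran, S.: Boosting simple learners. TheoretiCS (2023)
9. Prairie, A., Tan, L.-Y.: Boosting with list-decodable codes. arXiv:2607.05791 (2026)
10. Grønlund, A., Larsen, K.G., Mathiasen, A.: Optimal minimal margin maximization with boosting. In: ICML (2019). arXiv:1901.10789
11. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Mathematical Programming **73** (1996)
12. Jézéquel, R., Ostrovskii, D.M., Gaillard, P.: Efficient and near-optimal online portfolio selection. arXiv preprint (2022)
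13. Grave, E., Obozinski, G., Bach, F.: Trace Lasso: a trace norm regularization for correlated designs. In: NIPS (2011)
14. Gerchinovitz, S., Yu, J.Y.: Adaptive and optimal online linear regression on $\ell^1$-balls. Theoretical Computer Science **519** (2014)
15. Bhatia, R.: Matrix Analysis. Springer (1997)
16. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36** (1989)

## 5 Appendix

We use three matrix facts.

**(F1)** If $X'$ is obtained from $X$ by deleting its last row $r$, and $d$ is the distance from $r$ to the row space of $X'$, then
$$\|X'\|_*+d\le\|X\|_*\le\|X'\|_*+\|r\|_2.$$
The upper bound is the triangle inequality. For the lower bound, take the partial isometry in the polar decomposition of $X'$. Append to it the normalized component of $r$ orthogonal to the row space of $X'$, or a zero row if $d=0$. The resulting matrix has operator norm at most $1$, and its inner product with $X$ is $\|X'\|_*+d$.

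**(F2)** For symmetric $R$, the function $f(X,R)=\|[X,R]\|_*-\operatorname{tr}R$ is convex, and it is nonincreasing in $R$ for the semidefinite order. Indeed, adding $E\succeq0$ to $R$ raises the norm by at most $\|E\|_*=\operatorname{tr}E$.

**(F3)** The map $\Gamma\mapsto\Gamma^{1/2}$ on positive semidefinite matrices is concave for the semidefinite order [15, Ch. V].

**Lemma 1** *The functions $U$ and $\Phi_B$ are convex on $\Omega_B$, and $\Phi_B\le-H+\beta/4$ there.*

*Proof.* The first two blocks of $M(w)$ are affine in $w$, and $\Gamma(w)$ is linear. So $U$ is convex by (F2) and (F3). The other terms of (2) are convex as well.

Let $B_i$ be column $i$ of $B$. The triangle inequality gives
$$U(w)\le\|B\operatorname{diag}(w)\|_*\le\sum_iw_i\|B_i\|_2.$$
Also $\operatorname{tr}\Gamma(w)=\sum_iw_i\|B_i\|_2^2$. The bound follows from $x-x^2\le1/4$ and $\log z_s\ge0$. ∎

For the next two lemmas, fix an accepted round, with $w,a,L,\zeta,b$ as in Algorithm 1. Let $B$ be the matrix before step I.2. Write $\Phi=\Phi_B$ and $\mu=\Phi(w)$. By Lemma 1, $L$ is convex.

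**Lemma 2** *Let $u,v\in L$, $o=(u+v)/2$ and $\Delta=u-v$. Then, omitting coordinates with $o_i=0$,*

$$\sum_i\frac{\Delta_i^2}{o_i+o_i^2}+\sum_s\frac{(B\Delta)_s^2}{z_s(o)^2}\le1. \tag{5}$$

*Moreover,*

$$z_s(o)\le2z_s(v),\qquad o_i+o_i^2\le4v_i^2+2o_i,\qquad\sum_i(v_i-7u_i)_+\le1. \tag{6}$$

*Proof.* If $\psi''$ is convex, then
$$\psi(x+\delta)+\psi(x-\delta)-2\psi(x)=\int_{-\delta}^{\delta}(\delta-|t|)\psi''(x+t)\,dt\ge\delta^2\psi''(x).$$
Apply this to the summands of $-H$, whose second derivative is $1/(x+x^2)$, using continuity if an endpoint is $0$. Apply it also to $-\log$. The remaining terms of $\Phi$ are convex, so one quarter of the left side of (5) is at most $\Phi(u)+\Phi(v)-2\Phi(o)\le1/4$. This proves (5).

By (5), $z_s(v)\ge z_s(o)-|(B\Delta)_s|/2\ge z_s(o)/2$. Similarly,
$$o_i^2\le2v_i^2+\Delta_i^2/2\le2v_i^2+(o_i+o_i^2)/2,$$
which gives the second inequality in (6).

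For the third, write $|\Delta_i|=q_i\sqrt{o_i+o_i^2}$ with $q_i\ge0$ and $\sum_iq_i^2\le1$. The second inequality, with $u$ and $v$ exchanged, yields
$$v_i-u_i\le q_i\big(2u_i+\sqrt{u_i+v_i}\big)\le2u_i+\frac{q_i^2}2+\frac{u_i+v_i}2.$$
Hence $v_i\le7u_i+q_i^2$. ∎

A superscript $+$ on $B,\Omega,\Phi,U,M,\Gamma$ will denote the object after $b$ is appended.

**Lemma 3** *Every $v\in\Omega^+$ satisfies $\Phi^+(v)\ge\mu+1/16$.*

*Proof.* Put $g(u)=\sum_ib_i^2u_i$. Use the last inequality of (6) to compare $u\in L$ with $w$. Together with $|a_i|\le1$, $\zeta\ge\langle a,w\rangle$ and (3), it gives

$$g(u)\le\frac{7\sum_iw_ia_i^2+1}{(32\zeta)^2}\le2^{-42},\quad\text{so}\quad\lambda\sqrt{g(u)}\le2^{-7}\qquad(u\in L). \tag{7}$$

Let $\bar z=1-\langle b,v\rangle\ge1$, and let $G=\Phi-\lambda U$, which is convex. Then

$$\Phi^+(v)=G(v)+\lambda U^+(v)-\log\bar z-\lambda^2g(v). \tag{8}$$

We record two facts for every $u\in\Omega_B$. First, deleting the last row of $M^+(u)$ leaves a matrix whose rows have Gram matrix $M(u)M(u)^\top$. Its trace norm is therefore $\|M(u)\|_*$. Second, $\operatorname{tr}\Gamma(u)^{1/2}=\|B\operatorname{diag}(u)^{1/2}\|_*$, so (F1) gives

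$$0\le\operatorname{tr}\Gamma^+(u)^{1/2}-\operatorname{tr}\Gamma(u)^{1/2}\le\sqrt{g(u)}. \tag{9}$$

*Case 1: $v\notin L$.* Let $r=8(\Phi(v)-\mu)>1$. By convexity, $v'=w+(v-w)/r$ lies in $L$. Thus $g(v)\le r\,g(v')$, and
$$\bar z\le1+\langle b,w-v\rangle=1+r\langle b,w-v'\rangle\le1+r/32.$$
The last row of $M^+(v)$ has the entry $\bar z$ in a column where all other rows vanish. Its distance from their span is therefore at least $\bar z$. By (F1) and (9), $U^+(v)\ge U(v)-\sqrt{g(v)}$. Now (7) and (8) give
$$\Phi^+(v)\ge\mu+\frac r8-\frac r{32}-2^{-7}\sqrt r-2^{-14}r\ge\mu+\frac1{16}.$$

*Case 2: $v\in L$.* Here $\bar z\le1+\langle b,w-v\rangle\le33/32$. Since $\langle a,v\rangle\le0$, we have $\langle a,w-v\rangle\ge\langle a,w\rangle$. Hence $\zeta=\langle a,w-w'\rangle$ for some $w'\in L$. It follows that one of the two points $u\in\{w,w'\}$ satisfies

$$|\langle b,u-v\rangle|\ge2^{-6}. \tag{10}$$

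Fix this $u$, and let $o$ and $\Delta$ be as in Lemma 2. Define
$$R=2\Gamma^+(o)^{1/2}-\Gamma^+(u)^{1/2},\qquad X=2M^+(o)-M^+(u).$$
The first two blocks of $X$ are those of $M^+(v)$, and its third block is $R$. By (F3), $R\succeq\Gamma^+(v)^{1/2}$. So (F2) gives
$$U^+(v)\ge\|X\|_*-\sum_sz_s(v)-\bar z-\operatorname{tr}R,$$
where $s$ runs over the old rows. Let $d$ be the distance from the last row of $X$ to the span of the others. By (F1) and the triangle inequality,
$$\|X\|_*\ge2\|M(o)\|_*-\|M(u)\|_*+d.$$
Using $z(v)=2z(o)-z(u)$, and bounding $\operatorname{tr}R$ by (9), we obtain

$$U^+(v)\ge2U(o)-U(u)+d-\bar z-2\sqrt{g(o)}. \tag{11}$$

It remains to bound $d$, which is the minimum of $\|X^\top y\|_2$ over vectors $y$ with last coordinate $1$. Fix such a $y$ and put $\phi=(B^+)^\top y\in\mathbb R^m$. Since $u\le2o$, we have $\Gamma^+(u)\preceq2\Gamma^+(o)$. Therefore
$$\|Ry\|_2^2\ge(2-\sqrt2)^2\,y^\top\Gamma^+(o)y\ge\frac13\sum_io_i\phi_i^2.$$
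With (6), this yields
$$\begin{aligned}\|X^\top y\|_2^2&\ge\bar z^2+\sum_i\Big(v_i^2+\frac{o_i}3\Big)\phi_i^2+\sum_sz_s(v)^2y_s^2\\&\ge\bar z^2+\frac16\Big(\sum_i(o_i+o_i^2)\phi_i^2+\sum_sz_s(o)^2y_s^2\Big).\end{aligned}$$
On the other hand, $\langle b,\Delta\rangle=\langle\phi,\Delta\rangle-\sum_sy_s(B\Delta)_s$. By Cauchy–Schwarz and (5), the last parenthesis is at least $\langle b,\Delta\rangle^2$, which is at least $2^{-12}$ by (10). Thus $d^2\ge\bar z^2+2^{-12}/6$. As $\bar z\le33/32$, we get $d\ge\bar z+2^{-16}$, that is, $\lambda(d-\bar z)\ge1/4$.

Finally, $G(v)\ge2G(o)-G(u)$ by convexity. Combining this with (7), (8) and (11),
$$\Phi^+(v)\ge2\Phi(o)-\Phi(u)+\frac14-2^{-6}-\frac1{32}-2^{-14}.$$
Since $2\Phi(o)-\Phi(u)\ge\mu-1/8$, the right side is at least $\mu+1/16$. ∎

*Proof of Proposition 1.* Let $E$ be the minimum in the statement. By linear programming duality,
$$E=\max\Big\{\sum_iq_i:\ q\in[0,1]^m,\ Bq\le0\Big\}.$$
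In particular, $E=0$ if and only if $\Omega_B$ is empty.

Suppose $E>0$, and let $q$ attain the maximum. Then $v=\beta q/E$ lies in $\Omega_B$ and has $v_i\le\beta/E$. So
$$H(v)=\sum_i\big(v_i\log(1+1/v_i)+\log(1+v_i)\big)\ge\beta\log(1+E/\beta).$$
Initially the potential is minimized by uniform weights, where its value is at least $-\beta\log(1+m/\beta)-\beta$. Lemma 3, applied $\tau$ times, and Lemma 1 give
$$-\beta\log(1+m/\beta)-\beta+\frac\tau{16}\le\Phi_B(v)\le-\beta\log(1+E/\beta)+\frac\beta4.$$
Hence $\beta+E\le e^{5/4}(m+\beta)e^{-\tau/(16\beta)}$. Both claims follow because $e^{5/4}<4$. ∎

*Proof of Theorem 1.* We show that every round satisfying (WIA) is accepted whenever $\beta\kappa\ge2^{37}$. Put $\omega=w_j^++w_j^-\ge\eta\beta$ and $x=|p_j-1/C|\ge\gamma$. Then
$$\langle a,w\rangle=\Big|w_j^+-\frac{w_j^-}{C-1}\Big|=\frac{C\omega x}{C-1}\ge\beta\kappa.$$
Since $K_{ij}^2\le K_{ij}$,
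$$\sum_iw_ia_i^2\le\omega\Big(p_j+\frac{1-p_j}{(C-1)^2}\Big)\le\omega\Big(\frac1{C-1}+x\Big)\le\omega\,\frac{1+Cx}{C-1}.$$
The function $x^2/(1+Cx)$ is increasing, so $\langle a,w\rangle^2\ge\beta\kappa\sum_iw_ia_i^2$. Consequently $\langle a,w\rangle^2\ge2^{37}\max\{1,\sum_iw_ia_i^2\}$, which implies (3).

At least $\tau$ rounds are thus accepted. Each example with a nonpositive edge contributes at least $1$ to the sum in Proposition 1, which proves (4). The bounds on rounds and prototypes follow from the second claim of Proposition 1. ∎

*Proof of Corollary 1.* Take $\beta=2^{37}m/(k\gamma^2)$. Every row of $(a_{ij})$ satisfies $\sum_ja_{ij}\ge k\gamma$ and $\sum_ja_{ij}^2\le k$. For $\|w\|_1=\beta$, Cauchy–Schwarz and $\beta k\ge m$ give
$$\sum_j\langle a_j,w\rangle_+^2\ge\frac{(\beta k\gamma)^2}m=2^{37}\beta k\ge2^{36}\sum_j\Big(1+\sum_iw_ia_{ij}^2\Big).$$
So some column has positive correlation and passes (3). Let the oracle return it, and apply Proposition 1. ∎

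*Proof of Corollary 2.* Let $r\in[-1,1]^m$ be the margin vector of the hypothesis returned for $w/\beta$. Supply $a=(r-(\theta-\nu)\mathbf 1)/2$ in step I.0. Then $a\in[-1,1]^m$ and $\langle a,w\rangle\ge\beta\nu/2$, so (3) holds for $\beta=2^{39}/\nu^2$. Proposition 1 gives a nonnegative combination of these vectors with all entries positive. Dividing by the sum of its coefficients proves the claim. ∎

*Proof of Theorem 2.* We use a random biased sign matrix, in the spirit of [5,7], and realize it by nearest neighbors. Put $\sigma=16\gamma\le1/2$, $\Lambda=n\sigma^2$ and $t=\lfloor\log\Lambda/(4\sigma^2)\rfloor$. By the choice of $n_0$, we may assume that $\Lambda$ exceeds any given absolute constant.

*The sign matrix.* We claim that there are pairs $(\ell_i,r_i)\in\{\pm1\}\times\{\pm1\}^n$, for $i=1,\dots,n$, with two properties:

- (a) $\frac1n\sum_jr_{ij}\ge\sigma/2$ for every $i$;
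- (b) for every set $J$ of at most $t$ indices and all real $\xi_0$, $(\xi_j)_{j\in J}$, some $i$ has $\xi_0\ell_i+\sum_{j\in J}\xi_jr_{ij}\le0$.

Let $P$ be the law under which $\ell$ and the coordinates of $r$ are independent signs, with $\mathbb E\ell=0$ and $\mathbb Er_j=\sigma$. Let $Q$ be the uniform law. An event $A=\{\xi_0\ell+\sum_{j\in J}\xi_jr_j\le0\}$ has $Q(A)\ge1/2$ by symmetry. Cauchy–Schwarz, applied to the likelihood ratio on the coordinates in $J$, gives $Q(A)^2\le P(A)(1-\sigma^2)^{-t}$. Hence
$$P(A)\ge\tfrac14e^{-2\sigma^2t}\ge\tfrac14\Lambda^{-1/2}.$$
By Hoeffding's inequality, the inequality in (a) fails with probability at most $e^{-\Lambda/8}\le\Lambda^{-1/2}/8$. Under $P$ conditioned on that inequality, every event $A$ therefore has probability at least $\epsilon=\Lambda^{-1/2}/8$.

Draw the $n$ pairs independently from this conditional law. We use the $\epsilon$-net bound of [16]: if a family of events has at most $\Pi$ traces on any $2n$ points and $n\ge8/\epsilon$, then the probability that the sample misses some event of probability at least $\epsilon$ is at most $2\Pi\,2^{-\epsilon n/2}$. For each $J$, our events are homogeneous halfspaces in dimension at most $t+1$. By Sauer's lemma,
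$$\Pi\le\binom nt\Big(\frac{2en}{t+1}\Big)^{t+1}=\exp\big(O(n\log^2\Lambda/\Lambda)\big).$$
Since $n\ge\Lambda$ and $\epsilon n/2=n/(16\sqrt\Lambda)$, the bound applies and is below $1$ for large $\Lambda$. This proves the claim.

*One block.* In $\mathbb R^n$, place $n$ *central* examples $\ell_ir_i$ with labels $\ell_i$. Let $u_j=e_j+\mathbf 1/(2n)$, where $e_j$ is the $j$-th unit vector. Add $2n$ *outer* examples $\pm Du_j$ with labels $\pm1$, where $D$ is large. The $u_j$ have a common norm and positive pairwise inner products. Moreover, $\langle u_j,x\rangle$ has the sign of $x_j$ for $x\in\{\pm1\}^n$.

The $2n$ nearest neighbors of a central example $x$ are thus all central examples and the points $x_jDu_j$, $1\le j\le n$. Those of an outer example are all central examples and all outer examples of its own label, since exactly these lie at distance less than $\sqrt2D\|u_1\|_2$.

Write $\ell_i$ for the label of any example $i$ of the block. Each example has exactly one neighbor $s_{ij}Du_j$ in each outer pair, where $s_{ij}=\pm1$. By (a) for central examples, and directly for outer ones,

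$$\frac1n\sum_j\ell_is_{ij}\ge\frac\sigma2. \tag{12}$$

The training set consists of $N$ translates of this block, so far apart that no neighborhood meets two blocks.

*Proof of 1.* Choose a block that carries at least $1/N$ of the weight, and rescale $w$ so that this block has weight $1$. For a prototype $q$ of the block, put $E_q=\sum_iw_i\ell_iK_{iq}$. Then $|E_q|=|w_q^+-w_q^-|$. It suffices to find $q$ with $w_q^++w_q^-\ge1/2$ and $|E_q|\ge\sigma/8$, since then $|p_q-1/2|\ge|E_q|/2\ge\gamma$.

A central prototype covers the whole block, and its value is $E_0=\sum_iw_i\ell_i$, summed over the block. If $|E_0|\ge\sigma/8$, we are done. Otherwise, (12) gives an outer pair whose values satisfy $E_+-E_-\ge\sigma/2$. The two members of a pair cover complementary parts of the block, so $E_++E_-=E_0$. Both $|E_+|$ and $|E_-|$ are then at least $3\sigma/16$, and one member covers weight at least $1/2$.

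*Proof of 2.* Suppose a rule has at most $t$ prototypes in some block. On the central examples of that block, the kernel column of a central prototype is constant, and that of $\pm Du_j$ equals $(1\pm\ell_ir_{ij})/2$. The edges of these examples therefore have the form in (b), and one of them is nonpositive. A rule with zero empirical risk thus has at least
$$N(t+1)\ge\frac{N\log\Lambda}{4\sigma^2}=\frac{\log(256\,n\gamma^2)}{2048\,\eta\gamma^2}\ge\frac{\log(\eta\gamma^2m)}{2048\,\eta\gamma^2}$$
prototypes, because $\eta m=3n/2$. ∎
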